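# Average Effects from Two Measurements: Sharp Error Bounds Near the Normal Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributions of latent effects are usually estimated under normal, homoskedastic errors. We ask how wrong the results can be when that model fits the data to within $\epsilon$. We maintain only that each unit's measurements are i.i.d. draws from an arbitrary unit-specific distribution, and that outcomes have a bounded fourth moment. With two measurements, the worst-case Wasserstein error in the distribution of effects has exact order $(\log\log 1/\epsilon)^{-1/2}$. For the average of any non-quadratic function with a bounded continuous third derivative, it has exact order $(\log\log 1/\epsilon)^{-3/2}$. With three measurements, the Wasserstein error lies between $(\log 1/\epsilon)^{-1/3}$ and $(\log 1/\epsilon)^{-1/6+o(1)}$. The Gaussian deconvolution rate $(\log 1/\epsilon)^{-1/2}$ is attained if and only if there are at least four. The lower bounds require that the reference distribution of effects dominate a multiple of some normal distribution. With the number of units in place of $1/\epsilon$, the same bounds govern uniformly valid confidence intervals at the normal error model.

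## 1 Introduction

Applied researchers often observe a few noisy measurements on each of many units, such as teachers or hospitals, and want to learn the distribution of the underlying effects. The common practice is to treat the noise as normal and independent of the effect.

Bonhomme and Weidner (2022) study what happens when such a reference model is wrong. They show that posterior average effects (PAE) minimize worst-case specification error in small neighborhoods of the reference distribution of unobservables. A leading concern of theirs is that the noise variance may depend on the effect, which invalidates deconvolution. They also propose a specification test. However, their neighborhoods contain changes that leave the distribution of the data intact. Passing a test therefore gives no bound on the error, and their robust confidence intervals require the researcher to choose the size of the neighborhood.

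This leaves a basic question open. If the normal error model fits the data, how wrong can it be about the unobservables?

We answer it for the fixed-effects model, under one structural restriction: the $J$ measurements of a unit are i.i.d. given the unit. The variance and shape of the noise may differ across units and depend on the effect in any way, subject to a bound on the fourth moment of outcomes. Let the distribution of the data be within $\epsilon$ of a model with homoskedastic normal errors, and write $\ell=\log(1/\epsilon)$. The largest possible Wasserstein error in the distribution of effects has the following order.

| Measurements | Worst-case error |
|---|---|
| $J=2$ | $(\log \ell)^{-1/2}$ |
| $J=3$ | between $\ell^{-1/3}$ and $\ell^{-1/6+o(1)}$ |
| $J\ge4$ | $\ell^{-1/2}$, as when the error distribution is known |

The upper bounds hold for any reference distribution of effects. The lower bounds hold when that distribution dominates a multiple of a normal one. We do not determine the exact exponent for $J=3$.

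Our main result concerns $J=2$. It also gives the exact order for every non-quadratic average effect with a bounded continuous third derivative, and for the amount of heteroskedasticity that can escape detection. Two measurements identify the normal error model among all conditionally i.i.d. models, but the identification is very weak. With $n$ units, uniformly valid intervals for the first two moments of the effects shrink at rate $n^{-1/2}$. For the third moment, the best rate is $(\log\log n)^{-3/2}$.

**Related literature and outline.** Kotlarski (1967) identifies the distribution of effects from two measurements with independent errors, and Li and Vuong (1998) estimate it. Hu and Schennach (2008) allow nonclassical errors, with three measurements and injectivity conditions. These papers impose their conditions on every candidate model. Ours restricts only the sampling scheme and a moment. With known normal errors, logarithmic rates are due to Carroll and Hall (1988), Fan (1991) and, in Wasserstein distance, Dedecker and Michel (2013).

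Jochmans and Weidner (2024) and Chen, Deb and Ignatiadis (2026) allow heterogeneous non-normal noise, with errors that vanish as $J$ grows. For fixed $J$ the distribution of effects is not identified in general, as binary outcomes show (Tian, Kong and Valiant, 2017). The closest fixed-$J$ work is Vandermeulen and Scott (2019). They show that a finite mixture is determined by four measurements if its components are linearly independent, and by two if they are jointly irreducible. We consider a continuum of components and quantify stability.

Our starting point is that Gaussians are extremal among nonnegative positive definite functions. This is a known consequence of Hardy's (1933) uncertainty principle; see Jaming, Matolcsi and Révész (2009, Proposition 4.1). Our upper bounds are a stability theory for this fact combined with Cramér's (1936) theorem. Sapogov (1951) proved stability of Cramér's theorem for a single convolution, at a rate involving one logarithm, and we borrow his device of truncating and passing to entire functions. The link between moduli of continuity and inference follows Donoho and Liu (1991) and Low (1997).

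Section 2 explains why two measurements can suffice. Section 3 states the main results. Section 4 covers inference and the role of the assumptions, and Section 5 concludes. Proofs are in the appendix.

## 2 Motivating example: two classrooms per teacher

Teacher $i$ has an unobserved distribution $G_i$ of classroom outcomes. Her quality $\alpha_i$ is the mean of $G_i$, and we observe two independent draws
$$Y_{ij}=\alpha_i+\varepsilon_{ij},\qquad j=1,2.$$
Suppose that $Y_1-Y_2$ is exactly $\mathcal N(0,2\sigma^2)$ in the population. One might expect this to be compatible with heteroskedasticity. Unequal variances raise the kurtosis of the difference, but short-tailed errors could offset that.

In fact no such compensation is possible. Hardy's theorem says that if $|f(x)|\le Ce^{-x^2/(4\sigma^2)}$ and $|\int e^{itx}f(x)dx|\le Ce^{-\sigma^2t^2}$, then $f$ is a multiple of $e^{-x^2/(4\sigma^2)}$. Take any set $\mathcal A$ of distributions, and let $f$ be the contribution of teachers with $G\in\mathcal A$ to the density of $Y_1-Y_2$. It is bounded by the full density. Its Fourier transform is $\mathbb E[\mathbf 1\{G\in\mathcal A\}|\widehat G(t)|^2]$, which lies between $0$ and $e^{-\sigma^2t^2}$.

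Hence $f$ is proportional to the normal density for every $\mathcal A$. So $Y_1-Y_2$ is $\mathcal N(0,2\sigma^2)$ for almost every teacher. By Cramér's theorem, independent summands of a normal variable are normal, and thus $G=\mathcal N(\alpha,\sigma^2)$ almost surely. Deconvolution then identifies the distribution of $\alpha$.

This argument uses exact normality arbitrarily far into the tails, which no sample can confirm. We next ask what survives when the fit is approximate.

## 3 Framework and main results

### 3.1 Neighborhoods and worst-case specification error

A model $Q$ is the distribution of a random probability measure $G$ on $\mathbb R$. Given $G$, the outcomes $Y_1,\dots,Y_J$ are i.i.d. from $G$. We write $P_Q$ for their joint distribution, $\alpha$ for the mean of $G$, and $V$ for its variance. Fix $M<\infty$ and let
$$\mathcal Q=\{Q:\ \mathbb E_Q[Y_1^4]\le M\}.$$
The reference model is $Q_*$, with outcome distribution $P_*$ and expectation $\mathbb E_*$.

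**Assumption 1.** Under $Q_*$, $G=\mathcal N(\alpha,\sigma^2)$ with $\sigma>0$ and $\alpha\sim F_*$. Moreover $\mathbb E_*[Y_1^4]<M$.

**Assumption 2.** $F_*\ge c_0F_0$ as measures, for some $c_0>0$ and some nondegenerate normal distribution $F_0$.

Assumption 2 holds for normal effects, for finite normal mixtures, and for any positive continuous density whose tails are no lighter than those of some normal.

Let $\|P-P'\|$ be the supremum of $|P(B)-P'(B)|$ over intersections $B$ of at most $J$ half-spaces. This distance can be estimated at rate $n^{-1/2}$. Define
$$\Gamma_\epsilon=\{Q\in\mathcal Q:\ \|P_Q-P_*\|\le\epsilon\},\qquad b_\epsilon(\delta)=\sup_{Q\in\Gamma_\epsilon}\big|\mathbb E_Q[\delta(\alpha)]-\mathbb E_*[\delta(\alpha)]\big|.$$
Thus $b_\epsilon(\delta)$ is the worst-case specification error of the reference value of an average effect, given a fit of $\epsilon$.

For $k\in\{1,2,3\}$, let $\mathcal D_k$ be the set of $k$ times continuously differentiable $\delta$ with $\sup|\delta^{(k)}|\le1$ and $|\delta^{(j)}(0)|\le 1$ for $j<k$. The supremum over $\mathcal D_1$ gives the Wasserstein distance $W_1$.

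Throughout, $\ell=\log(1/\epsilon)$ and $\epsilon$ is small. The symbol $\asymp$ means that the ratio of the two sides is bounded above and away from zero. Constants may depend on $J$, $M$ and $Q_*$.

### 3.2 Result with two measurements

**Theorem 1.** *Let $J=2$, and let Assumptions 1 and 2 hold.*

*(i) For $k=1,2,3$,*
$$\sup_{\delta\in\mathcal D_k}b_\epsilon(\delta)\asymp(\log\ell)^{-k/2}.$$

*(ii) For every $\delta\in\mathcal D_3$ that is not a polynomial of degree at most two,*
$$b_\epsilon(\delta)\asymp(\log\ell)^{-3/2},$$
*where the lower constant depends on $\delta$.*

*(iii) The largest heteroskedasticity compatible with the fit satisfies*
$$\sup_{Q\in\Gamma_\epsilon}\mathbb E_Q|V-\sigma^2|\asymp(\log\ell)^{-1}.$$

*The upper bounds do not require Assumption 2. The lower bounds remain true if $\|\cdot\|$ is replaced by total variation.*

Part (ii) shows that the iterated logarithm does not come from a supremum over rough functions. It applies to $\mathbb E[\alpha^3]$ and to $\mathbb E[\cos\alpha]$, and smoothness beyond three derivatives does not help.

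### 3.3 Result with three or more measurements

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $k\in\{1,2,3\}$.*

*(i) If $J=3$, then for every $\kappa\in(0,1/6)$ there are constants $c,C>0$ such that*
$$c\,\ell^{-k/3}\le\sup_{\delta\in\mathcal D_k}b_\epsilon(\delta)\le C\,\ell^{-\kappa k}.$$

*(ii) If $J\ge4$, then $\sup_{\delta\in\mathcal D_k}b_\epsilon(\delta)\asymp\ell^{-k/2}$.*

*The upper bounds do not require Assumption 2. The lower bounds remain true in total variation, and the one in (ii) holds even if the errors are known to be $\mathcal N(0,\sigma^2)$.*

A third measurement thus removes one logarithm. A fourth is necessary and sufficient to match the rate available to a researcher who knows the error distribution.

### 3.4 Discussion

**Posterior average effects.** Let $F_*$ be normal and $\delta\in\mathcal D_k$. At the reference parameters, the PAE averages $\gamma(\overline Y)=\mathbb E_*[\delta(\alpha)\mid \overline Y]$. We have $|\gamma'(y)|\le C(1+y^2)$. For $Q\in\Gamma_\epsilon$, the distribution functions of $\overline Y$ under $Q$ and $Q_*$ differ by at most $\min(\epsilon,M/y^4)$. Integrating by parts gives $|\mathbb E_Q\gamma-\mathbb E_*\gamma|\le C\epsilon^{1/4}$. So the worst-case specification error of the PAE over $\Gamma_\epsilon$ is $b_\epsilon(\delta)+O(\epsilon^{1/4})$, and both theorems apply to it.

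**Source of the rates.** Set $\sigma=1$ and attach to each unit the function
$$Z(z)=e^{-z^2/2}\int e^{zy}\,G(dy).\tag{1}$$
Under normal errors $Z(z)=e^{\alpha z}$. A fit of $\epsilon$ implies that $\mathbb E\prod_jZ(z_j)\approx1$ whenever $\sum_j z_j=0$ and $|z_j|\le L$, where $L\asymp\sqrt\ell$. Where the product is nonnegative for every unit, units cannot offset each other.

With $J=2$, the product $Z(z)Z(-z)$ is nonnegative on the two coordinate axes. A right angle is exactly the critical opening for functions of Gaussian growth. As a result, $Z$ is controlled only up to radius $\sqrt{\log L}$. With $J=3$, the analogous product is nonnegative on six rays, and the radius becomes a power of $L$. With $J=4$, the mean of $|Z'(it)-\alpha Z(it)|^2$ is observable, which gives control over frequencies of order $L$.

## 4 Complements and extensions

### 4.1 Confidence intervals and specification test

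Let $P_n$ be the empirical distribution of $n$ independent units. By the Vapnik–Chervonenkis bound, there is $C_J$ such that $\mathbb E_Q\|P_n-P_Q\|\le C_J/(20\sqrt n)$ for every $Q$. Let $I_n(\delta)$ be the smallest closed interval containing
$$\big\{\mathbb E_Q[\delta(\alpha)]:\ Q\in\mathcal Q,\ \|P_Q-P_n\|\le C_J/\sqrt n\big\}.$$
This is the localization construction of Ignatiadis and Wager (2022), applied without an error model. It requires neither a reference distribution nor a degree of misspecification. We do not address its computation.

Let $b_\epsilon^{\rm TV}$ be $b_\epsilon$ with total variation in place of $\|\cdot\|$.

**Corollary 1.** *Let Assumptions 1 and 2 hold.*

*(i) For every $Q\in\mathcal Q$, the intervals $I_n(\delta)$, $\delta\in\mathcal D_k$, cover simultaneously with probability at least $0.95$. Under $Q_*$, with probability tending to one, each has length at most $2b_{n^{-1/3}}(\delta)$.*

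*(ii) Any interval for $\mathbb E_Q[\delta(\alpha)]$ with coverage at least $0.95$ on $\mathcal Q$ has length at least $b^{\rm TV}_{n^{-2}}(\delta)/2$ with probability at least $0.9-1/n$ under $Q_*$.*

*(iii) Let $J=2$. For large $C$, the test that rejects when $\|P_n-P_*\|>C_J/\sqrt n$ is uniformly consistent against $Q\in\mathcal Q$ with $\mathbb E_Q|V-\sigma^2|\ge C/\log\log n$. For small $c$ and large $n$, there is $Q\in\mathcal Q$ with $\mathbb E_Q|V-\sigma^2|\ge c/\log\log n$ against which no test of $Q_*$ has power exceeding its size by more than $1/n$.*

Theorems 1 and 2 therefore describe the shortest uniformly valid intervals at $Q_*$, with $\ell$ replaced by $\log n$.

### 4.2 Role of the assumptions

Normality of the reference errors, identical distributions within units, and the tails of $F_*$ all matter.

**Proposition 1.**

*(i) Let $\alpha$ be nondegenerate. Let the errors be i.i.d. and independent of $\alpha$, with a positive mean-zero density $f$ such that $f(y-a)/f(y)$ is bounded in $y$ for each $a$, as for logistic or Laplace errors. Assume $\mathbb E[Y_1^4]<\infty$. Then another conditionally i.i.d. model has the same distribution of $(Y_1,Y_2,Y_3)$ and a different distribution of $\alpha$.*

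*(ii) Let effects and errors be normal. Suppose alternatives need only have measurements that are independent given the unit, with common mean $\alpha$. Then the distribution of $\alpha$ is not identified for any $J$.*

*(iii) If Assumption 1 holds, $F_*$ has bounded support and $J=2$, then $\sup_{\delta\in\mathcal D_k}b_\epsilon(\delta)\le C\ell^{-k/6}$.*

## 5 Conclusion

When measurements are i.i.d. within units, a good fit of the normal error model limits the specification error of average effects. For effects with normal or heavier tails, the limit decreases as an iterated logarithm with two measurements. It decreases as a power of a logarithm with three, and at the deconvolution rate with four. The exact exponent with three measurements remains open, as do the exact rates with two when effects have lighter tails.

# APPENDIX

The positive constants $c$ and $C$ may change from line to line. They do not depend on $\epsilon$, $Q$ or $G$. We write $z=x+iy$, and $\varphi$ is the standard normal density.

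## S1 Upper bounds in Theorems 1 and 2

Rescale so that $\sigma=1$. Discarding measurements enlarges $\Gamma_\epsilon$, so we may take $J\le4$. Fix $Q\in\Gamma_\epsilon$ and let $R=\sqrt\ell$.

### S1.1 Truncation

Let $m$ be the smallest median of $G$. Form $\widetilde G$ by moving to $m$ all mass at distance more than $R$ from $m$. Tildes denote quantities computed from $\widetilde G$.

**Lemma S1.** *We have $\mathbb E[m^4]\le2M$ and $\mathbb E[\widetilde Y_1^4]\le 3M$. For $\delta\in\mathcal D_k$,*
$$\mathbb E|\delta(\widetilde\alpha)-\delta(\alpha)|+\mathbb E|\widetilde V-V|\le Ce^{-cR^2}.$$
*Moreover, there is $c_1>0$ such that, with $L=c_1R$,*
$$\Big|\mathbb E\prod_{j=1}^J\widetilde Z(z_j)-\mathbb E_*e^{\alpha\sum_jz_j}\Big|\le Ce^{-cR^2}\quad\text{whenever }|z_j|\le L,\ \operatorname{Re}\sum_jz_j=0.\tag{S1}$$

*Proof.* At least half the mass of $G$ lies on each side of $m$. This gives the moment bounds, and also
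$$\Pr(|Y_1-m|>R)\le2\Pr(|Y_1-Y_2|>R)\le Ce^{-R^2/4}.$$
By Cauchy–Schwarz, $\mathbb E(\widetilde Y_1-Y_1)^2\le Ce^{-R^2/8}$. Since $|\delta'(a)|\le C(1+a^2)$, a second application gives the bounds for $\delta$ and $V$. The distribution of $\widetilde Y$ is within $Ce^{-R^2/4}$ of $P_*$.

Use the coordinates $Y_J$ and $Y_j-Y_J$, $j<J$. Their joint distribution functions under the two models differ by at most $Ce^{-R^2/4}$. Integrating by parts, the expectations of a smooth compactly supported $g$ differ by at most $Ce^{-R^2/4}\|\partial_1\cdots\partial_Jg\|_1$.

Take $g$ to be $e^{\sum z_jY_j}$ times a cutoff that equals one on $\{|Y_J|\le e^{R^2/8},\ |Y_j-Y_J|\le2R\}$ and falls to zero within unit distance in each coordinate. The modulus of the exponential depends only on the differences. Hence $\|\partial_1\cdots\partial_Jg\|_1\le Ce^{R^2/8+CLR}$.

Under either model, the cutoff differs from one with probability at most $Ce^{-R^2/2}$, and the exponential has second moment at most $e^{CLR}$. So removing the cutoff costs at most $Ce^{CLR-R^2/4}$. Multiply by $e^{-\sum z_j^2/2}$ and take $c_1$ small. ∎

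From now on we replace $G$ by $\widetilde G$ and drop the tildes. Then $Z$ is entire and positive on the real axis, and it satisfies
$$Z(0)=1,\qquad |Z(x+iy)|\le e^{y^2/2}Z(x),\qquad |Z(z)e^{-mz}|\le e^{|z|^2/2+R|z|}.\tag{S2}$$

### S1.2 A local version of Hardy's theorem

For $J\in\{2,3\}$, let $N(z)=\prod_{j=1}^JZ(e^{2\pi ij/J}z)$.

**Lemma S2.** *For $0<r=|z|\le L/2$,*
$$\mathbb E|N(z)|\le2\exp\Big(\frac{Cr^2}{\log(eL/r)}\Big)\ \text{ if }J=2,\qquad \mathbb E|N(z)|\le2\exp\Big(\frac{Cr^3}{L}\Big)\ \text{ if }J=3.$$

*Proof.* Let $u=\log(\mathbb E|N|/2)$. The logarithm of an average of moduli of analytic functions is subharmonic, so $u$ is subharmonic.

When $z^J$ is real, the factors of $N$ are positive or come in conjugate pairs. Thus $N\ge0$, and (S1) gives $u\le0$ on these rays. For any $|z|\le L$, apply (S2) to each factor and (S1) to the real parts of the arguments. This gives $u\le y^2$ if $J=2$, and $u\le|z|^2$ if $J=3$.

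The rays cut the disc of radius $L$ into sectors of opening $\pi/J$. In each sector, the harmonic measure of the arc is $\frac2\pi\arctan\frac{2|\operatorname{Im}w|}{1-|w|^2}$, where $w=(z/L)^J$. Therefore
$$u(re^{i\theta})\le CL^2(r/L)^J|\sin J\theta|,\qquad r\le L/2.\tag{S3}$$
This proves the case $J=3$.

For $J=2$, by symmetry we work in the first quadrant. Put $\Lambda=8+\log(L/(2r))$, $\vartheta=\pi/2-\theta$ and $\zeta=re^{i\vartheta}$. The function
$$h=\operatorname{Im}\frac{\zeta^2}{8+\log(L/(2\zeta))}=r^2\,\frac{\Lambda\sin2\vartheta+\vartheta\cos2\vartheta}{\Lambda^2+\vartheta^2}$$
is harmonic. Consider the region $\Omega=\{0<r<L/2,\ 2/\Lambda<\theta<\pi/2\}$.

If $\theta\ge\pi/4$, then $\cos2\vartheta\ge0$. If $2/\Lambda\le\theta\le\pi/4$, then $\Lambda\sin2\theta\ge8\sin(1/2)>\pi$. In both cases
$$h\ge\frac{r^2\sin2\theta}{4\Lambda}.$$
We check that $u\le Ch$ on the boundary of $\Omega$:

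- On the imaginary axis, $u\le0=h$.
- On the arc $r=L/2$, we have $\Lambda=8$ and (S3) applies.
- On the curve $\theta=2/\Lambda$, we have $u\le y^2\le4r^2/\Lambda^2$ and $h\ge3r^2/(4\Lambda^2)$.

By the maximum principle, $u\le Ch\le Cr^2/\Lambda$ in $\Omega$. For $\theta\le2/\Lambda$, we have $u\le y^2\le4r^2/\Lambda^2$. ∎

Fix $q\in(2,3)$, and set
$$T=\sqrt{\log L}\ \text{ if }J=2,\qquad T=L^{1-2/q}\ \text{ if }J=3.$$
Then $T^3\le L$, and Lemma S2 implies
$$\mathbb E|N(z)|\le2\exp\big(C(|z|/T)^q\big),\qquad T\le|z|\le L/2.\tag{S4}$$
For $J=2$, use $\log(eL/r)\ge T^2/2$ when $r\le\sqrt L$, and $r^{q-2}\ge T^q$ when $r>\sqrt L$. For $J=3$, use $r^{3-q}\le L^{3-q}$.

### S1.3 A local version of Cramér's theorem

We now pass from the product $N$ to the factor $Z$.

**Lemma S3.** *There are a constant $c_2\in(0,1)$ and functions $K\ge1$ and $\bar a\in\mathbb R$ of $G$, with $\mathbb E[K]\le C$, such that*
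$$\sup_{|z|\le c_2T}|Z(z)e^{-\bar az}|\le CK^{1/2},\qquad|\alpha-\bar a|\le \frac{CK^{1/4}}T,\qquad|V-1|\le \frac{CK}{T^2}.$$

*Proof.* **Step 1: counting zeros.** Define
$$K=1+\frac1T\int_0^T\big[Z(x)Z(-x)+|Z(ix)|^2\big]dx+\sum_{j\ge0:\ 2^jT\le L/4}e^{-C_02^{qj}}\max_{|z|\le2^jT}|N(z)|.$$
The maximum of $|N|$ on a disc is at most three times its mean on the circle of twice the radius. So (S1) and (S4) give $\mathbb E[K]\le C$ when $C_0$ is large.

Let $z_s$ be the zeros of $Z$, with multiplicity, and let $\mathrm n(r)$ count those with $|z_s|\le r$. Jensen's formula for $N$ gives
$$2\sum_{|z_s|<r}\log\frac r{|z_s|}\le\log K+C(r/T)^q,\qquad T\le r\le L/8.\tag{S5}$$
Call a zero *near* if $|z_s|\le2T$, and put $\Pi=\prod_{\rm near}(4T/|z_s|)$. Taking $r=4T$ in (S5) gives $\Pi^2\le C_1K$ for some $C_1\geq 1$. Define
$$D=\log(eC_1K/\Pi^2)\ge1.$$
Apply (S5) at radius $4r$, where $2T\le r\le L/32$, and subtract $2\log\Pi$ from both sides. Every zero of modulus at most $r$ still contributes at least $2\log2$. Hence
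$$\mathrm n(r)\le C\big(D+(r/T)^q\big).\tag{S6}$$
Separately, (S2) and Jensen's formula give $\mathrm n(L/32)\le CL^2$.

**Step 2: factorization.** Choose $\varrho\in[L/64,L/32]$ such that no zero has modulus $\varrho$. On $|z|\le\varrho$, write
$$Z(z)e^{-mz}=e^{g(z)}\prod_{|z_s|<\varrho}\frac{1-z/z_s}{1-\bar z_sz/\varrho^2},\qquad g(0)=0.$$
Each factor of the product has modulus at least one on $|z|=\varrho$, so $\operatorname{Re}g\le CL^2$.

For $|z|\le T$, we bound the Taylor terms of degree three and higher in the logarithm of each part.

- For $g$ they are $O(|z|^3/L)$, by the Borel–Carathéodory inequality.
- For the denominators together they are $O(|z|^3/L)$, since there are at most $CL^2$ of them.
- For the numerators with $|z_s|>2T$ they are $O(|z|^3\sum|z_s|^{-3})$. This is $O(D|z|^3/T^3)$ by (S6), summing over dyadic annuli and using $q<3$.

Since $T^3\le L$, there are real $\bar a$ and $\beta$ such that
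$$Z(z)=e^{\bar az+\beta z^2+E(z)}\prod_{\rm near}(1-z/z_s),\qquad|E(z)|\le CD|z|^3/T^3,\qquad|z|\le T.\tag{S7}$$

**Step 3: the quadratic coefficient.** For any complex $w\ne0$,
$$\frac1T\int_0^T\log|1-x/w|\,dx=\log\frac T{|w|}+\int_0^1\log\Big|\frac wT-s\Big|\,ds\ge\log\frac{4T}{|w|}-C.$$
Average $\log[Z(z)Z(-z)]$ over the segment $[0,T]$, and then over $[0,iT]$. By concavity of the logarithm, each average is at most $\log K$. By (S6) and (S7),
$$\log K\ge\pm\tfrac23\beta T^2+2\log\Pi-CD$$
for both signs. Hence $|\beta|T^2\le CD$.

**Step 4: conclusion.** For $|z|\le c_2T$ with $c_2$ small, (S7) gives
$$|Z(z)e^{-\bar az}|\le\Pi\,e^{Cc_2^2D}\le\Pi\,e^{D/2}=(eC_1K)^{1/2}.$$
Because $Z>0$ on the real axis, its zeros come in conjugate pairs. Each number $4T/|z_s|$ in $\Pi$ is at least two, and a sum of such numbers is at most their product. Taking one zero from each pair gives $\sum_{\rm near}|z_s|^{-1}\le\Pi^{1/2}/T$.

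The last two claims now follow from the identities
$$\alpha=(\log Z)'(0)=\bar a-\sum_{\rm near}z_s^{-1},\qquad V-1=(\log Z)''(0)=2\beta-\sum_{\rm near}z_s^{-2}.\qquad∎$$

Lemmas S1 and S3 give the upper bound in Theorem 1(iii).

### S1.4 Average effects

Let $J\in\{2,3\}$ and define
$$\Upsilon(z)=Z\big(\tfrac{1+i}2z\big)\,Z\big(\tfrac{1-i}2z\big).$$
The two multipliers sum to one and their squares sum to zero. So $\Upsilon(z)=e^{\alpha z}+O(z^3)$ at the origin.

Let $\chi$ be smooth, even, supported in $[-1,1]$ and equal to one near zero. Put $T'=c_2T/2$. Let $f_G$ be the Schwartz function with
$$\int e^{itx}f_G(x)\,dx=\chi(t/T')\Upsilon(it).$$
Its moments of order zero, one and two are $1$, $\alpha$ and $\alpha^2$.

By Lemma S3, $|\Upsilon(z)e^{-\bar az}|\le CK$ for $|z|\le2T'$. Cauchy's estimates and integration by parts give
$$|f_G(\bar a+x)|\le CKT(1+T|x|)^{-6}.$$
Expand $\delta\in\mathcal D_k$ around $\bar a$ to order $k-1\le2$. The polynomial part cancels, and
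$$\Big|\int\delta f_G-\delta(\alpha)\Big|\le\int|x-\bar a|^k|f_G(x)|\,dx+|\alpha-\bar a|^k\le CKT^{-k}.\tag{S8}$$

Let $f=\mathbb E[f_G]$, and let $f_*$ have Fourier transform $\chi(t/T')\mathbb E_*e^{it\alpha}$. By (S1), $\sup|f-f_*|\le Ce^{-cR^2}$. Repeating the bound on $f_G$ with center $m$, using (S2), gives $\int(1+x^4)|f-f_*|\le Ce^{CTR}=e^{o(R^2)}$. Splitting the integral at $|x|=e^{cR^2/8}$ then shows that $\int(1+|x|^3)|f-f_*|$ is exponentially small in $R^2$.

Also $|\int\delta f_*-\mathbb E_*\delta(\alpha)|\le CT^{-k}$, by the argument for (S8) with $\Upsilon(z)=e^{\alpha z}$. Taking expectations in (S8) and using Lemma S1, we obtain
$$b_\epsilon(\delta)\le CT^{-k}.$$
For $J=2$, $T\asymp(\log\ell)^{1/2}$. For $J=3$, $T\asymp\ell^{1/2-1/q}$, and $1/2-1/q$ ranges over $(0,1/6)$.

Finally let $J=4$. By (S1), $\mathbb E\prod_jZ(z_j)$ is within $Ce^{-cR^2}$ of one on the complex hyperplane $\sum z_j=0$, for $|z_j|\le L$. Apply $(\partial_1-\partial_2)(\partial_3-\partial_4)$ at $(it,0,-it,0)$. Both directions lie in the hyperplane, so Cauchy's estimates give
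$$\mathbb E|Z'(it)-\alpha Z(it)|^2\le Ce^{-cR^2},\qquad|t|\le L/2.$$
Integrating the derivative of $e^{-i\alpha t}Z(it)$ yields $\mathbb E|Z(it)-e^{i\alpha t}|\le Ce^{-cR^2}$. By (S1), $|\mathbb Ee^{it\alpha}-\mathbb E_*e^{it\alpha}|\le Ce^{-cR^2}$ on the same range.

Now repeat the argument above with $\Upsilon(z)=e^{\alpha z}$, $\bar a=\alpha$, $K=1$ and $T'=L/2$. In this case $\int(1+x^4)|f-f_*|\le C$. We obtain $b_\epsilon(\delta)\le CL^{-k}\le C\ell^{-k/2}$. ∎

## S2 Lower bounds in Theorems 1 and 2

By Assumption 2 we may perturb only the fraction $c_0$ of units with $\alpha\sim F_0$. This multiplies all discrepancies by $c_0$, so we take $F_*$ to be normal.

For large $L$, we construct models whose outcome density differs from the reference by at most $Ce^{-cL^2}$ times a fixed Gaussian density. With $L=C\sqrt\ell$, such models are within $\epsilon$ of $P_*$ in total variation and belong to $\mathcal Q$. We are free to make an affine change of units, since this preserves the density bound and changes $\mathcal D_k$ only by constant factors.

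### S2.1 From entire functions to models

Call an entire function $Z$ *admissible* if it is real on the real axis and satisfies one of the following conditions on the square $|x|,|y|\le L$:

- (a) $|Z(x+iy)-1|\le\frac12e^{y^2/8}$.
- (b) $Z=e^H$, where $H(0)=H'(0)=0$, $|H''|\le\frac12$ and $|H'''|\le1/L$.

We invert (1) approximately by setting
$$g^0(u)=\frac1{2\pi}\int_{-L}^Le^{-itu-t^2/2}Z(it)\,dt=\frac1{2\pi i}\int_{-iL}^{iL}e^{z^2/2-uz}Z(z)\,dz.$$

**Lemma S4.** *There is an absolute constant $C_2$ such that, for large $L$ and every admissible $Z$,*
$$-\frac{C_2e^{-L^2/24}}{1+|u|}< g^0(u)\le\frac{C_2}{1+|u|}.$$

*Proof.* By reflection, take $u\ge0$. Let $\Psi(z)=z^2/2$ in case (a), and $\Psi(z)=z^2/2+H(z)$ in case (b). Since $|\Psi''-1|\le\frac12$, the integrand has modulus at most $2e^{\Psi(x)-ux-y^2/4}$ on the square.

Let $x_0\in[0,L]$ solve $\Psi'(x_0)=u$, and let $x_0=L$ if there is no solution. For $0\le x\le x_0$, we have $\Psi'(x)\le\min(u,3x/2)$, and hence
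$$\Psi(x)\le x\Psi'(x)-x^2/4\le\tfrac56ux.$$
Move the contour to $\operatorname{Re}z=x_0$. The horizontal sides contribute at most $Ce^{-L^2/4}\min(L,1/u)$. The vertical side contributes at most $Ce^{-ux_0/6}$.

If there is no solution, then $u\ge L/2$, and the vertical term is at most $Ce^{-L^2/24}/(1+u)$ in modulus. Otherwise $x_0\ge2u/3$, which gives the upper bound. It remains to show that the vertical term is then positive. It is real by symmetry.

In case (a), it equals $\varphi(u)\int_{-L}^L\varphi(y)Z(u+iy)\,dy$. This is at least $\varphi(u)(1-3^{-1/2}-o(1))$.

In case (b), it is a positive multiple of
$$\int_{-L}^L\exp\{\Psi(x_0+iy)-\Psi(x_0)-iy\Psi'(x_0)\}\,dy.$$
The integrand is bounded by $e^{-y^2/4}$ and equals $\exp\{-\Psi''(x_0)y^2/2+O(|y|^3/L)\}$. So the integral is $(2\pi/\Psi''(x_0))^{1/2}+o(1)$, uniformly. ∎

Given a family of admissible functions $Z_\theta$, put
$$g_\theta(u)=g^0_\theta(u)+\frac{C_2e^{-L^2/24}}{1+|u|}>0.$$
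Fix $\lambda>0$, let $w(y)=e^{-\lambda y^2/2}$, and define
$$W(a,\theta)=\int w(y)g_\theta(y-a)\,dy,\qquad G_{a,\theta}(dy)=\frac{w(y)g_\theta(y-a)}{W(a,\theta)}\,dy.$$
Let $\alpha(a,\theta)$ be the mean of $G_{a,\theta}$. Given measures $\mu_a$ of mass at most two, draw $(a,\theta)$ with probability proportional to $W(a,\theta)^J\mu_a(d\theta)\,da$. The resulting model has outcome density proportional to
$$\prod_jw(y_j)\iint\prod_jg_\theta(y_j-a)\,\mu_a(d\theta)\,da.$$

Suppose first that we use $\varphi$ in place of $g_\theta$, with $\mu_a$ of mass one. Then $G_{a,\theta}=\mathcal N(\sigma^2a,\sigma^2)$ with $\sigma^2=1/(1+\lambda)$, the weight is $W_*(a)=\sigma e^{-\lambda\sigma^2a^2/2}$, and $\alpha\sim\mathcal N(0,\sigma^2/(J\lambda))$. Every model with normal effects and normal errors is an affine image of one of these. We take it as the reference.

By Lemma S4, replacing $g_\theta$ by $g_\theta^0$ changes the double integral by at most $Ce^{-L^2/24}$. So the constructed model is as close to the reference as required, provided
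$$\sup_{y_1,\dots,y_J}\Big|\iint\prod_jg^0_\theta(y_j-a)\,\mu_a(d\theta)\,da-\int\prod_j\varphi(y_j-a)\,da\Big|\le Ce^{-cL^2}.\tag{S9}$$
To verify (S9) we use the Fourier identity
$$\int e^{-ipa}\prod_jg_\theta^0(y_j-a)\,da=\frac1{(2\pi)^{J-1}}\int_{\sum t_j=p,\ |t_j|\le L}\ \prod_je^{-it_jy_j-t_j^2/2}Z_\theta(it_j)\,dt_1\cdots dt_{J-1}.\tag{S10}$$

### S2.2 Two measurements

**Step 1: a function that evades Hardy's theorem up to radius $L$.** Let $\operatorname{sinc}\zeta=\sin\zeta/\zeta$, so that $|\operatorname{sinc}\zeta|\le e^{|\operatorname{Im}\zeta|}\min(1,1/|\zeta|)$. Put
$$h_L=\sum_{1\le j\le L^2}\frac1j,\qquad T^2=64e\,h_L\asymp\log L.$$
Using a product of the type introduced by Ingham (1934), define
$$B(z)=\frac zT\operatorname{sinc}\Big(\frac{z^2}{T^2}\Big)\prod_{1\le j\le L^2}\operatorname{sinc}\Big(\frac{z^2}{jh_LT^2}\Big).$$
On the square, at least $|z|^2/(eh_LT^2)-1$ factors of the product have arguments of modulus at least $e$. Hence
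$$|B(z)|\le\exp\Big(1+\frac{4|xy|}{T^2}-\frac{64|z|^2}{T^4}\Big)\le3e^{y^2/16},\tag{S11}$$
where we used $4|xy|/T^2\le y^2/16+64x^2/T^4$.

For all real $t$, let $\rho(t)=B(it)B(-it)$. On the real line $|\operatorname{sinc}|\le1$ and $|\operatorname{sinc}'|\le1$, and $\sum_j(jh_L)^{-1}=1$. Therefore
$$0\le\rho(t)\le\min\Big(1,\frac{T^2}{t^2}\Big),\qquad|\rho'(t)|\le\frac C{T+|t|},\qquad\Big|B(it)-\frac{it}T\Big|\le\frac{2|t|^3}{T^3}.\tag{S12}$$

**Step 2: a Wiener–Hopf factorization.** Fix a small $\eta\in(0,1/25]$ and let $f=\log(1-2\eta^2\rho)$. By (S12), $\|f\|_2\le C\eta^2T^{1/2}$ and $\|f'\|_2\le C\eta^2T^{-1/2}$.

Write $f(t)=\int\widetilde f(s)e^{ist}ds$, with $\widetilde f$ real and even. Cauchy–Schwarz with weight $1+T^2s^2$, followed by Plancherel's theorem, gives $\|\widetilde f\|_1\le C\eta^2$. Define
$$A(z)=\exp\int_0^\infty\widetilde f(s)e^{sz}ds\quad(\operatorname{Re}z\le0),\qquad A(z)=\frac{1-2\eta^2B(z)B(-z)}{A(-z)}\quad(\operatorname{Re}z\ge0).$$
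The first formula gives $A(it)A(-it)=e^{f(t)}$, so the two agree on the imaginary axis. By Morera's theorem $A$ is entire. It is real on the real axis, $A(0)=1$, and
$$A(z)A(-z)+2\eta^2B(z)B(-z)=1.\tag{S13}$$

By (S11), $|A-1|\le C\eta^2e^{y^2/8}$ on the square. Thus, for small $\eta$, the functions
$$Z_\theta=A+\theta B,\qquad|\theta|\le2\eta,$$
satisfy condition (a). Moreover, $A$ is bounded by a constant on $|z|\le T$ and on the imaginary axis, so $|A(it)-1|\le C|t|/T$.

**Step 3: observationally equivalent models.** Let $\nu$ put mass $2/3$ at $-\eta$ and $1/3$ at $2\eta$, and let $\nu'$ be its mirror image. Both have mean zero and variance $2\eta^2$. Let each $\mu_a$ be a mixture of $\nu$ and $\nu'$, depending measurably on $a$.

Since $g_\theta^0$ and $g_\theta$ are affine in $\theta$, the choice of mixtures affects neither (S9), nor the outcome distribution, nor the normalizing constant. By (S13), $\int Z_\theta(it)Z_\theta(-it)\,\nu(d\theta)=1$. So (S10) with $p=0$ gives (S9).

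**Step 4: their average effects.** By (S12) and the bound on $A$, uniformly in $u$ and $\theta$,
$$g_\theta(u)=\varphi(u)+o(1),\qquad T\,\partial_\theta g_\theta(u)=u\varphi(u)+o(1).$$
Hence, uniformly in $|\theta|\le2\eta$ and in bounded $a$,
$$W(a,\theta)\to W_*(a),\qquad\alpha(a,\theta)\to\sigma^2a,\qquad T\,\partial_\theta\alpha(a,\theta)\to\sigma^2.\tag{S14}$$

Switching $\mu_a$ from $\nu'$ to $\nu$ on a set $\mathcal A$ changes $\mathbb E[\delta(\alpha)]$ by $\int_{\mathcal A}\Delta_a(\delta)\,da$ times a positive factor of order one, where
$$\Delta_a(\delta)=\int W(a,\theta)^2\,\delta(\alpha(a,\theta))\,(\nu-\nu')(d\theta).$$
Both $W$ and $W\alpha$ are affine in $\theta$, so $\Delta_a$ vanishes on polynomials of degree at most two. By (S14), it charges four points with spacings of order $1/T$, and its weight on the largest is positive and of order one. It is therefore a multiple of the third divided difference at these points:
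$$\Delta_a(\delta)=c_a\,T^{-3}\,\delta'''(\alpha_a),\qquad c_a\asymp1,\tag{S15}$$
for some $\alpha_a$ between $\alpha(a,-2\eta)$ and $\alpha(a,2\eta)$. If two models differ by some amount, one of them differs from the reference by at least half that amount.

*Part (ii).* Choose a bounded open interval on which $\delta'''$ has constant sign and is bounded away from zero. Let $\mathcal A$ be a compact interval with $\sigma^2\mathcal A$ inside it. By (S14) and (S15), the two models differ by at least $cT^{-3}$.

*Part (i).* Consider the four functions $\pm T^{-k}\cos(T\alpha)$ and $\pm T^{-k}\sin(T\alpha)$, which lie in $\mathcal D_k$. For each $|a|\le1$, the range of $T\alpha(a,\theta)$ has length at most $1/5$. So one of the four has $\delta'''\ge T^{3-k}/2$ on the whole range. The same function works on a set $\mathcal A\subset[-1,1]$ of measure at least $1/2$. By (S15), the two models differ by at least $cT^{-k}$.

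*Part (iii).* Take $\mu_a=(\nu+\nu')/2$. For fixed $a$, the distributions $G_{a,\theta}$ lie on a segment, so their second moment is an affine function of their mean. Thus $V-\sigma^2$, as a function of $\alpha$, has second divided difference $-1$. For each $|a|\le1$, one of the four support points must then have $|V-\sigma^2|\ge cT^{-2}$. Hence $\mathbb E|V-\sigma^2|\ge cT^{-2}$.

Since $T^2\asymp\log\ell$, this completes the proof of Theorem 1. ∎

### S2.3 Three measurements

**Step 1: an identity.** Define
$$X(s)=e^s-1-s=O(s^2),\qquad U(s)=\tfrac12e^{2s}+e^{-s}-3e^s+3s+\tfrac32=O(s^4).$$
For complex $s_1,s_2,s_3$ with sum $s$, let $S=\sum_j X(s_j)$ and $S'=\sum_j X(-s_j)$. With three variables,
$$\Big(\sum_je^{s_j}\Big)^2=\sum_je^{2s_j}+2e^s\sum_je^{-s_j}.$$
Substituting $\sum e^{s_j}=S+3+s$ and $\sum e^{-s_j}=S'+3-s$ gives
$$\tfrac12S^2-\sum_jU(s_j)+sS-(e^s-1)S'=d(s),\tag{S16}$$
where
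$$d(s)=(e^s-1)(3-s)-3s-\tfrac12s^2=-\tfrac1{24}s^4+O(s^5).$$

**Step 2: a first model.** Let $v_0=c_3L^2$ for a small constant $c_3$. For $\theta=(\xi,\xi',v)$, put
$$Z_\theta(z)=\exp\big\{\xi X(z/L)+\xi'X(-z/L)-vU(z/L)-v_0U(-z/L)\big\}.$$
Define $\nu$ as follows: $v$ is uniform on $[v_0,2v_0]$, $\xi\mid v\sim\mathcal N(0,v)$, and $\xi'\sim\mathcal N(0,v_0)$ is independent of both.

When $s=0$, (S16) reads $S^2/2=\sum U(s_j)$. Applying this to $s_j=z_j/L$ and to $s_j=-z_j/L$ shows that
$$\int\prod_jZ_\theta(z_j)\,\nu(d\theta)=1\qquad\text{whenever }z_1+z_2+z_3=0.$$

Let $\nu_0$ be the restriction of $\nu$ to $|\xi|,|\xi'|\le v_0$. On this set $Z_\theta$ satisfies condition (b), provided $c_3$ is small. The discarded mass is at most $4e^{-v_0/4}$. For $|t_j|\le L$,
$$\int\prod_j|Z_\theta(it_j)|^2\,\nu(d\theta)\le\exp\Big(Cv_0\sum_jt_j^4/L^4\Big)\le e^{\sum_jt_j^2/2}.$$
By Cauchy–Schwarz, the discarded part changes $\int\prod_j Z_\theta(it_j)\,d\nu$ by at most $2e^{-v_0/8}e^{\sum t_j^2/4}$. So (S10) with $p=0$ gives (S9) for $\mu_a=\nu_0$.

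**Step 3: a perturbation that the data do not see.** Let $p=L^{2/3}$ and $s=ip/L$, so that $|d(s)|\asymp L^{-4/3}$. By (S16), when $\sum z_j=ip$, the function $\theta\mapsto\prod_jZ_\theta(z_j)$ is annihilated by
$$\tfrac12\partial_\xi^2+\partial_v+s\,\partial_\xi-(e^s-1)\partial_{\xi'}-d(s).$$
Let $\psi$ be a fixed smooth compactly supported probability density, rescaled to the box $\{|\xi|,|\xi'|<L,\ v_0<v<2v_0\}$. Define
$$\psi_1=\psi-\frac1{d(s)}\Big[\tfrac12\partial_\xi^2-\partial_v-s\,\partial_\xi+(e^s-1)\partial_{\xi'}\Big]\psi.$$
Integration by parts gives
$$\int\psi_1\,d\theta=1,\qquad\int\psi_1(\theta)\prod_jZ_\theta(z_j)\,d\theta=0\quad\text{whenever }\sum_jz_j=ip.\tag{S17}$$

We have $|\psi|\le CL^{-4}$. The operators in brackets contribute factors of order $L^{-2}$ or $|s|/L=L^{-4/3}$, so $|\psi_1|\le CL^{-4}$. The density of $\nu_0$ is at least $cL^{-4}$ on the box. Hence, for a small constant $\eta>0$,
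$$\mu_a(d\theta)=\nu_0(d\theta)+\eta\operatorname{Re}\big(e^{-ipa}\psi_1(\theta)\big)\,d\theta$$
is nonnegative and has mass at most two. By (S10) and (S17), the added term contributes exactly zero to (S9).

**Step 4: the average effects.** On the box, for $|t|\le L$,
$$|\log Z_\theta(it)|\le C(t^2/L+c_3t^4/L^2)\le t^2/4.$$
Plancherel's theorem then gives $\|g_\theta-\varphi\|_2\le C/L$. Thus $W(\cdot,\theta)-W_*$ is $O(1/L)$ in both the supremum and $L^2$ norms, and hence in the $L^3$ norm. Also $\alpha(a,\theta)=\sigma^2a+O(1/L)$ for bounded $a$. Since $p/L\to0$ and $p\to\infty$,
$$\int e^{-ipa}W(a,\theta)^3\cos\big(p\,\alpha(a,\theta)/\sigma^2\big)\,da\to\tfrac12\int W_*(a)^3\,da,$$
uniformly on the box.

Take $\delta(\alpha)=(\sigma^2/p)^k\cos(p\alpha/\sigma^2)$, which lies in $\mathcal D_k$. The normalizing constants of the models in Steps 2 and 3 both equal $\int W_*^3+O(e^{-cL^2})$. Since $\int\psi_1=1$ and $\int|\psi_1|\le C$, their values of $\mathbb E[\delta(\alpha)]$ differ by
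$$(\eta/2+o(1))(\sigma^2/p)^k\asymp\ell^{-k/3}.$$
This proves the lower bound in Theorem 2(i). ∎

### S2.4 Four or more measurements

This is the classical deconvolution argument. Center $F_*$ at zero, keep the normal errors, and multiply the density of $\alpha$ by $1+\sin(L\alpha)$. The posterior of $\alpha$ under $Q_*$ is normal with a fixed positive variance. So the likelihood ratio of the outcomes is $1+\mathbb E_*[\sin(L\alpha)\mid Y]=1+O(e^{-cL^2})$. For $\delta(\alpha)=L^{-k}\sin(L\alpha)$, the average effect changes by $(1/2+o(1))L^{-k}\asymp\ell^{-k/2}$. ∎

## S3 Proofs for Section 4

**Proof of Corollary 1.** (i) Coverage follows from Markov's inequality. Under $Q_*$, with probability tending to one, every model entering $I_n(\delta)$ lies in $\Gamma_{n^{-1/3}}$.

(ii) Choose $Q\in\mathcal Q$ with $P_Q$ within $n^{-2}$ of $P_*$ in total variation, and with discrepancy at least $b^{\rm TV}_{n^{-2}}(\delta)/2$. The two distributions of the sample are within $1/n$. So under $Q_*$ the interval contains both values of the average effect with probability at least $0.9-1/n$.

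(iii) By the upper bound in Theorem 1(iii), the first set of alternatives lies outside $\Gamma_{n^{-1/3}}$, where the test is uniformly consistent. The second claim is the lower bound in total variation with $\epsilon=n^{-2}$. ∎

**Proof of Proposition 1.** (i) Draw $a$ and $a'$ independently from the distribution of effects, and let
$$G_\theta=(1-\theta)f(\cdot-a)+\theta f(\cdot-a').$$
This is a density for $\theta\in[-\eta,1+\eta]$, for some $\eta=\eta(a,a')\in(0,1]$. The original model has $\theta$ uniform on $\{0,1\}$.

Replace that distribution by the symmetric one on $\{-\eta,\frac12,1+\eta\}$ with variance $\frac14$. The first three moments of $\theta$ are unchanged, and so is the distribution of three measurements. The fourth central moment of $\theta$ increases strictly, and so does $\mathbb E[\alpha^4]$.

(ii) For $|a|\le1$, let $u_a$ be the mixture of the uniform densities on $[-2,0]$ and $[0,2]$ that has mean $a$. It is affine in $a$. For small $c$, the $\mathcal N(a,\sigma^2)$ density equals $cu_a+(1-c)u_a'$, where $u'_a$ is a density with mean $a$.

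Assign each measurement of a unit with $|\alpha|\le1$ independently to one of the two components, and treat the assignments as part of the unit's type. Among units assigned $u_\alpha$ in all $J$ positions, the outcome density is a polynomial of degree at most $J$ in $\alpha$. So their distribution of effects can be replaced by any other on $[-1,1]$ with the same first $J$ moments.

(iii) Set $\sigma=1$ and truncate around $m=0$ instead of the median. Since $F_*$ has bounded support, $\Pr(|Y_1|>R)\le Ce^{-R^2/4}$. The proof of Lemma S1, with every $Y_j$ cut off at $R$, gives (S1) without the restriction on $\operatorname{Re}\sum z_j$. Therefore
$$\mathbb E|N(z)|\le\big(\mathbb E|Z(z)|^2\,\mathbb E|Z(-z)|^2\big)^{1/2}\le2e^{C|x|},\qquad|z|\le L.$$
The factor $L^2$ in (S3) can then be replaced by $L$, which gives $u\le Cr^2/L$. So (S4) holds with $T=L^{1/3}$. Sections S1.3 and S1.4 apply unchanged and give $b_\epsilon(\delta)\le CL^{-k/3}\le C\ell^{-k/6}$. ∎
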